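# Choosing the Wavelet from the Data in Discrimination: The Exact Limit of Consistency for Filters of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet classifier of Chang, Kim, and Vidakovic is consistent for each fixed wavelet. We determine how far this extends when the wavelet is chosen from the data, within a library of orthonormal filters of bounded length. We keep their assumptions: a bounded, compactly supported design density on the line, and resolution levels that grow, but not too fast. If no limit point of the library violates Cohen's orthonormality condition, every data-based choice is consistent. Otherwise, for every such distribution and any threshold set in advance, some choice has validation error tending to zero and error probability tending to $1-L^*$, where $L^*$ is the Bayes error. The one-parameter family of four-tap wavelets is of the second kind. A library of bounded scaling functions is always of the first kind.

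KEY WORDS: Discrimination, Wavelets, Filter selection, Cohen's condition, Shattering.

## 1 Introduction

A wavelet classifier cannot be computed until a wavelet has been chosen, and it is natural to let the data choose. Chang, Kim, and Vidakovic (2003) estimate a discriminant function by an empirical wavelet series and classify by its sign. They prove consistency, with and without shrinkage, for a fixed wavelet. In their examples the wavelet is picked by minimizing an empirical error, a step that their theorems do not cover.

Filters of bounded length have finitely many parameters, so one might expect this step to be harmless. We show that it can fail completely with a single parameter. We also identify all libraries of bounded length for which it can fail. The failure is caused by scaling functions whose filters are close to a non-orthonormal one: their values at the observations can be steered separately, one observation at a time.

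The classical guarantees for selection by validation error require a finite class or a bound on shatter coefficients (Devroye, Györfi, and Lugosi, 1996). Talagrand (1987) related failure of the uniform law of large numbers to the shattering of random samples. The uniform theory of Giné and Nickl (2009) for wavelet estimators keeps the wavelet fixed. Filters are learned from data by Ha et al. (2021), among others, and Alberti et al. (2024) bound the risk of a learned wavelet in linear inverse problems. Irregular scaling functions and their dependence on the filter were studied by Colella and Heil (1992) and by Bratteli and Jorgensen (2002). We know of no earlier connection between Cohen's condition and statistical consistency.

Section 2 fixes notation, Section 3 states the main results, and Section 4 applies them to concrete libraries. The proofs are in the Appendices.

## 2 The Classification Problem

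Let $(X,Y)\in\mathbb R\times\{0,1\}$, let $\mu$ be the law of $X$, and put $\eta(x)=P(Y=1\mid X=x)$. We use the following assumption.

**(A)** $X$ has a bounded, compactly supported density $f$.

A classifier $g$ has error probability $L(g)=P(g(X)\ne Y)$. The discriminant function is $\alpha=(2\eta-1)f$. The rule $g^*=\mathbf 1(\alpha>0)$ has the smallest error, $L^*$, and $1-g^*$ has the largest, $1-L^*$. Since $L(g)-L^*=\int|\alpha|\mathbf 1(g\ne g^*)$, assumption (A) gives
$$L(\mathbf 1(a>0))-L^*\le C\|a-\alpha\|_2\qquad(a\in L_2).\tag{1}$$

We observe a training sample $(X_i,Y_i)_{i\le n}$ and a validation sample $(X_j',Y_j')_{j\le m}$, all independent copies of $(X,Y)$. For a classifier built from the data, $L$ is conditional on both samples. The validation error is
$$\hat L_m(g)=\frac1m\sum_{j=1}^m\mathbf 1\big(g(X_j')\ne Y_j'\big).$$

## 3 Wavelet Based Classifier with a Selected Filter

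Fix $N\ge3$. For a real filter $h=(h_0,\dots,h_N)$ put $H(\omega)=2^{-1/2}\sum_kh_ke^{-\mathrm ik\omega}$. Let $\mathcal Q_N$ be the compact set of filters with
$$H(0)=1,\qquad |H(\omega)|^2+|H(\omega+\pi)|^2=1.$$
Each has a scaling function $\phi_h\in L_2$, supported in $[0,N]$, with $\phi_h(x)=\sqrt2\sum_kh_k\phi_h(2x-k)$ and $\sum_k\phi_h(x+k)=1$ almost everywhere. Call $h$ *orthonormal* if the integer translates of $\phi_h$ are orthonormal, and *degenerate* otherwise. A *library* is any nonempty set $\mathcal H\subset\mathcal Q_N$ of orthonormal filters.

Let $B(h)$ be the union of the cycles of $\omega\mapsto2\omega\pmod{2\pi}$ on which $|H|=1$. By Cohen's theorem (Daubechies, 1992, Section 6.3),
$$h\text{ is orthonormal if and only if }B(h)=\{0\}.\tag{2}$$

Point values are given by the algorithm of Daubechies and Lagarias (1992). Write $\Phi_h(u)=(\phi_h(u+l))_{0\le l<N}$ and $T_d=\sqrt2\,(h_{2k+d-l})_{0\le k,l<N}$ for $d=0,1$. If $u\in[0,1)$ has binary digits $d_1,d_2,\dots$, we take
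$$\Phi_h(u)=\lim_{s\to\infty}T_{d_1}\cdots T_{d_s}\bar y,\qquad \bar y=(1/N,\dots,1/N)^\top,\tag{3}$$
and use the value $\bar y$ where the limit does not exist. Appendix A shows that this is a version of the scaling function for every orthonormal $h$.

With $\phi_{h,J,k}(x)=2^{J/2}\phi_h(2^Jx-k)$, the raw estimator of $\alpha$ is
$$\hat\alpha_h=\sum_k\hat c_k(h)\,\phi_{h,J,k},\qquad \hat c_k(h)=\frac1n\sum_{i=1}^n(2Y_i-1)\phi_{h,J,k}(X_i).$$
For $0\le J_0\le J$, the regularized estimator $\tilde\alpha_h$ replaces each wavelet coefficient $d$ of $\hat\alpha_h$ at levels $J_0\le j<J$ by $\operatorname{sgn}(d)(|d|-\lambda)_+$. The classifier is $\tilde g_h=\mathbf 1(\tilde\alpha_h>0)$. Taking $\lambda=0$ gives the raw classifier.

**Theorem 1.** *Assume (A), and let $\mathcal H$ have no degenerate limit point. Let $j_n\le J_n$, $j_n\to\infty$ and $2^{J_n}/n\to0$. Then*
$$\mathbb E\sup\|\tilde\alpha_h-\alpha\|_2^2\to0\qquad\text{and}\qquad \mathbb E\sup L(\tilde g_h)\to L^*.$$
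*The suprema are over $h\in\mathcal H$, $j_n\le J_0\le J\le J_n$ and $\lambda\ge0$, with outer expectations if necessary.*

Thus the filter, the levels and the threshold may depend on the data in any way within these ranges. Without the condition on $\mathcal H$, any classifier can be imitated while the validation sample is fitted.

**Theorem 2.** *Assume (A), and let $\mathcal H$ have a degenerate limit point. Let $J$, $J_0$, $\lambda$ and $m$ be nonrandom functions of $n$, with $J\to\infty$ and $2^J/n\to0$. For every classifier $g$ there are filters $\hat h_n\in\mathcal H$, measurable functions of the two samples, such that*
$$\mathbb E\,\mu\{\tilde g_{\hat h_n}\ne g\}\to0\qquad\text{and}\qquad \mathbb E\,\hat L_m(\tilde g_{\hat h_n})\to0.$$
*Suppose also that $f$ vanishes outside $[0,1]$, is bounded away from zero on $[0,1]$, and that $J2^J/n\to0$. Then $\hat L_m(\tilde g_{\hat h_n})=0$ with probability tending to one.*

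In the last case $\hat h_n$ is, with probability tending to one, an exact minimizer of the validation error, however large $m$ is. Taking $g=1-g^*$ gives a dichotomy.

**Corollary.** *Assume (A), and let $J_0\le J$ and $\lambda$ be nonrandom, with $J_0\to\infty$ and $2^J/n\to0$. Then, in probability,*
$$\sup_{h\in\mathcal H}L(\tilde g_h)\longrightarrow\begin{cases}L^*&\text{if }\mathcal H\text{ has no degenerate limit point},\\ 1-L^*&\text{otherwise.}\end{cases}$$

The next result gives a simple way to stay in the first case. It needs no common bound on the scaling functions.

**Theorem 3.** *If $\phi_h\in L_\infty$ for every $h\in\mathcal H$, then $\mathcal H$ has no degenerate limit point. In particular, Theorem 1 applies to the library of all orthonormal filters in $\mathcal Q_N$ with continuous scaling functions.*

**Remark.** Theorem 2 does not say that every minimizer is bad. With $g=g^*$ it produces good ones, which the validation error cannot distinguish from the bad ones. It concerns the exact values (3), and gives no bound on the numerical precision needed to find $\hat h_n$. A threshold that is re-estimated for each filter is covered by Theorem 1 but not by Theorem 2.

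## 4 Examples

### 4.1 Four-Tap Filters

The set $\mathcal Q_3$ is the circle
$$h(\theta)=\tfrac1{2\sqrt2}\big(1-\cos\theta+\sin\theta,\ 1+\cos\theta+\sin\theta,\ 1+\cos\theta-\sin\theta,\ 1-\cos\theta-\sin\theta\big),$$
known as Pollen's family. It contains the Haar filter at $\theta=\pi/2$ and the Daubechies filter at $\theta=\pi/3$. Its only degenerate member is $h(\pi)=(1,0,0,1)/\sqrt2$.

Theorem 2 therefore applies to the library $\{h(\pi-1/\nu):\nu\ge1\}$. By padding with zeros, it applies to the library of all orthonormal filters in $\mathcal Q_N$, for every $N\ge3$. For four taps the overfitting needs no asymptotics. Call the intervals $[k2^{-J},(k+1)2^{-J})$ *cells*.

**Theorem 4.** *Let $X$ have a density, and let $h(\pi)$ be a limit point of the library $\mathcal H\subset\mathcal Q_3$. Fix any $n,m,J,J_0,\lambda$. Almost surely, every labelling of the validation points that share a cell with a training point is produced by some $\tilde g_h$, $h\in\mathcal H$.*

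Already for $n=1$, this one-parameter class of classifiers almost surely has infinite VC dimension.

### 4.2 Filters with Vanishing Moments

Vanishing moments alone do not prevent the failure. Let $H_p$ be the transfer function of the Daubechies filter with $2p$ taps. Its only zero on the circle is at $\pi$ and has order $p$. For $0<t\le1$, the Fejér–Riesz lemma gives a filter in $\mathcal Q_{6p-3}$ with
$$|H(\omega)|^2=(1-t)|H_p(3\omega)|^2+t|H_p(\omega)|^2.$$
It has $p$ vanishing moments. It is orthonormal by (2), since $|H|=1$ only at $0$. Every limit point as $t\to0$ has $|H|=1$ on the cycle $\{\pm2\pi/3\}$ and is degenerate. So Theorem 2 applies to the library of orthonormal filters with at most $6p-2$ taps and at least $p$ vanishing moments.

## 5 Appendices

Below, $|\cdot|$ is the Euclidean or $\ell_2$ norm, and $c,C$ are positive constants that may change from line to line. We write $2^Jx=k(x)+u(x)$, with $k(x)\in\mathbb Z$ and $u(x)\in[0,1)$. Under (A), the density of $u(X)$ is bounded uniformly in $J\ge0$.

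### 5.1 A. Random Products and the Proof of Consistency

For $y\in\mathbb C^N$ let $\hat y(\omega)=\sum_{l<N}y_le^{-\mathrm il\omega}$. We have $(T_dy)_k=\sqrt2(h*y)_{2k+d}$, and $h*y$ is supported in $\{0,\dots,2N-1\}$. Hence
$$\widehat{T_dy}(2\omega)=e^{\mathrm id\omega}\big[H(\omega)\hat y(\omega)+(-1)^dH(\omega+\pi)\hat y(\omega+\pi)\big].\tag{4}$$
This is the Zak transform form of the two-scale equation; see Jorgensen (1999).

Let $M_s=T_{d_s}\cdots T_{d_1}$, with independent fair digits. By (4), $\mathbb E|\widehat{M_sy}|^2=P^s|\hat y|^2$, where
$$PQ(2\omega)=|H(\omega)|^2Q(\omega)+|H(\omega+\pi)|^2Q(\omega+\pi).$$
Here $P$ is the transition operator of the walk of Conze and Raugi (1990), which moves from $2\omega$ to $\omega$ with probability $|H(\omega)|^2$. It does not increase the supremum norm, so Parseval's identity gives
$$\mathbb E|M_sy|^2\le N|y|^2.\tag{5}$$

**Lemma 1.** *Let $h\in\mathcal Q_N$, $B=B(h)$ and $r=N(N+1)$. Then $B$ has at most $N$ points, and the following hold.*

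*(a) For $\xi\notin B$, the map $y\mapsto\mathbb E|\widehat{M_ry}(\xi)|$ is a norm on $\mathbb C^N$.*

*(b) There is $\rho<1$ such that $\mathbb E|M_sy|^2\le C\rho^s|y|^2$ whenever $\hat y$ vanishes on $B$.*

*Proof.* The set $\{|H|=1\}=\{H(\cdot+\pi)=0\}$ has at most $N$ points and contains $B$. A step of probability one lands in this set. If the first $N+1$ steps from $\xi$ all have probability one, a landing point repeats. This gives a cycle on which $|H|=1$, and $\xi$ belongs to it because it is an image of that point under repeated doubling.

So from $\xi\notin B$ the walk can reach at least two points in $N+1$ steps, again outside $B$. An endpoint determines its path, so the walk can reach at least $2^N\ge2N$ points in $r$ steps. A nonzero $\hat y$ has fewer than $N$ zeros, which proves (a).

For (b), consider the closed cone of nonnegative trigonometric polynomials of degree less than $N$ that vanish on $B$. It is invariant under $P$. A nonzero member $Q$ is nonconstant, since $Q(0)=0$, so it attains its maximum at fewer than $2N$ points. Thus $\|P^rQ\|_\infty<\|Q\|_\infty$. By compactness the ratio is bounded away from one. Iterate, starting from $Q=|\hat y|^2$. $\square$

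We also need an approximation bound that is uniform in the filter. For $F\in L_2$, let $F_k$ be its average over cell $k$, and let $F_{(J)}$ be the resulting step function. For orthonormal $h$, the entries of $\Phi_h$ sum to one and $\int_0^1|\Phi_h|^2=1$. The Cauchy–Schwarz inequality on each cell gives
$$\Big\|\sum_kF_k\phi_h(2^J\cdot-k)-F_{(J)}\Big\|_2^2\le2^{-J}\sum_k\sum_{l<N}(F_{k-l}-F_k)^2\le\sum_{l<N}\|F(\cdot-l2^{-J})-F\|_2^2.$$
Therefore, uniformly over orthonormal $h\in\mathcal Q_N$,
$$\Big\|\sum_kF_k\phi_h(2^J\cdot-k)-F\Big\|_2\to0\qquad(J\to\infty).\tag{6}$$

**Proof of Theorem 1.** Let $\mathcal A$ be the affine space of complex filters whose even taps and odd taps each sum to $1/\sqrt2$. It contains $\mathcal Q_N$, and for $h\in\mathcal A$ the columns of $T_d$ sum to one.

Fix an orthonormal $h^0$. By (2) and Lemma 1(b), there is $s_0$ such that, at $h^0$, $\mathbb E|M_{s_0}y|^2\le|y|^2/4$ for all $y$ with zero sum. With $1/2$ in place of $1/4$, this persists on an open ball $\mathcal U\subset\mathcal A$ centered at $h^0$. The functions $\Phi_h^s(u)=T_{d_1}\cdots T_{d_s}\bar y$ are polynomials in $h$, and since $T_d\bar y-\bar y$ has zero sum,
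$$\int_0^1|\Phi_h^{s+1}-\Phi_h^s|^2\,du\le C2^{-s/s_0}\qquad(h\in\mathcal U).$$
They therefore converge in $L_2([0,1]\times\mathcal U)$. For almost every $u$ they converge in $L_2(\mathcal U)$, hence locally uniformly, to a holomorphic function of $h$.

For orthonormal $h\in\mathcal U$, the two-scale equation gives
$$\Phi_h(u)-\Phi_h^s(u)=T_{d_1}\cdots T_{d_s}\big(\Phi_h(2^su\bmod1)-\bar y\big),$$
which tends to zero in $L_2$. This justifies (3).

Define $\hat c_k(h)$ on all of $\mathcal U$ by means of (3). Almost surely $\hat c_k-\mathbb E\hat c_k$ is holomorphic there. On the concentric ball $\mathcal U'$ of half the radius, the mean value inequality gives
$$\mathbb E\sup_{\mathcal U'}\sum_k|\hat c_k-\mathbb E\hat c_k|^2\le C\int_{\mathcal U}\sum_k\operatorname{Var}\hat c_k(h)\,dh\le\frac{C2^J}n\int_{\mathcal U}\mathbb E|\Phi_h(u(X))|^2dh\le\frac{C2^J}n.$$

The closure of $\mathcal H$ is compact and consists of orthonormal filters, so finitely many balls $\mathcal U'$ cover it. Let $\Pi_J$ be the orthogonal projection on the span of the $\phi_{h,J,k}$. Summing over $J\le J_n$, we obtain
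$$\mathbb E\sup_{h,J}\|\hat\alpha_h-\Pi_J\alpha\|_2^2\le C2^{J_n}/n\to0.$$
By (6), $\|\alpha-\Pi_j\alpha\|_2\to0$ uniformly in $h$ and $j\ge j_n$. Finally, thresholding changes a coefficient by at most its modulus, so
$$\|\tilde\alpha_h-\hat\alpha_h\|_2\le\|(I-\Pi_{J_0})\hat\alpha_h\|_2\le\|\hat\alpha_h-\alpha\|_2+\|\alpha-\Pi_{J_0}\alpha\|_2.$$
This proves the first assertion, and (1) gives the second. $\square$

### 5.2 B. Scaling Functions near a Degenerate Filter

Let orthonormal filters $h^\nu$ converge to a degenerate filter $h^*$. We pass to subsequences freely. Put $B=B(h^*)$ and
$$Wy=(\hat y(\omega))_{\omega\in B}.$$
Since $|B|\le N$, the map $W$ sends $\mathbb R^N$ onto the real Euclidean space $\mathcal W=\{w\in\mathbb C^B:w_{-\omega}=\overline{w_\omega}\}$. Fix a linear right inverse $\iota:\mathcal W\to\mathbb R^N$. Linear maps are extended to the complexifications, and $\delta_\omega$ denotes a coordinate vector of $\mathbb C^B$.

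For a filter near $h^*$, put $\zeta=H/|H|$ on $B$ and define
$$(R_dw)_{2\omega}=e^{\mathrm id\omega}\zeta(\omega)w_\omega,\qquad(\Lambda w)_\omega=|H(\omega)|w_\omega,\qquad(\Xi y)_\omega=\overline{\zeta(\omega)}H(\omega+\pi)\hat y(\omega+\pi).$$
The $R_d$ are unitary and preserve $\mathcal W$. Equation (4) becomes
$$WT_d=R_d\big(\Lambda W+(-1)^d\Xi\big).\tag{7}$$
Stars will mark the matrices of $h^*$. For them, $WT_d^*=R_d^*W$. Also $R_1=R_0\Theta$, where $\Theta=\operatorname{diag}(e^{\mathrm i\omega})$ has finite order $q\ge2$.

For $h^\nu$, let $\epsilon=\max_{\omega\in B}|H(\omega+\pi)|$. Then $\epsilon\to0$, and $\epsilon>0$ by (2). Moreover $\|\Lambda-I\|\le\epsilon^2$ and $\|\Xi\|\le C\epsilon$. We may assume that the maximum is always attained at the same $\omega_0\ne0$.

The next lemma says that a product of $\tau\epsilon^{-2}$ factors acts as a rotation combined with noise of size $\sqrt\tau$ and drift of size $\tau$. Write $O_s=R_{d_s}\cdots R_{d_1}$.

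**Lemma 2.** *There are $c,C,\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$ and $t=\lceil\tau\epsilon^{-2}\rceil$. The pairs $(M_t,O_t)$ are tight as $\nu\to\infty$. Any limit in law $(M,O)$ satisfies $M=0$ on $\ker W$, and $\Gamma=O^{-1}WM\iota$ satisfies*
$$\|\mathbb E\Gamma-I\|\le C\tau,\qquad\mathbb E\|\Gamma-I\|^2\le C\tau,\tag{8}$$
$$\mathbb E|\Gamma_{\omega_0,\omega}|\ge c\sqrt\tau\qquad(\omega\in B,\ \omega\ne\omega_0).\tag{9}$$

*Proof.* Tightness follows from (5). For $y\in\ker W$ and $s\le t$, (5) gives $\mathbb E|M_ty|^2\le N\,\mathbb E|M_sy|^2$. Let $\nu\to\infty$ and then $s\to\infty$. Lemma 1(b) for $h^*$ gives $My=0$.

For any $y$, put $y^s=M_sy$. By (7),
$$O_s^{-1}Wy^s-Wy=\sum_{j<s}O_j^{-1}(\Lambda-I)Wy^j+\sum_{j<s}(-1)^{d_{j+1}}O_j^{-1}\Xi y^j.\tag{10}$$
For $s\le t$ and large $\nu$, the first sum has $L_2$ norm at most $C\tau|y|$, by (5). The second is a centered martingale with $L_2$ norm at most $C\sqrt\tau|y|$. First moments pass to the limit by uniform integrability, and upper bounds on second moments pass by Fatou's lemma. This proves (8).

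Now take $y=\iota\delta_\omega$. Since $\omega_0+\pi\notin B$, Lemma 1(a) for $h^*$ and continuity give, for large $\nu$ and $r\le j\le t$,
$$\mathbb E|\widehat{y^j}(\omega_0+\pi)|\ge c\,\mathbb E|y^{j-r}|\ge c'\,\mathbb E|Wy^{j-r}|\ge c'(1-C\sqrt\tau)\ge c'/2.$$
Here we used (10) and took $\tau_0$ small.

Let $Z$ be coordinate $\omega_0$ of the martingale at time $t$. When $j$ is a multiple of the period of $\omega_0$, its $j$th increment has modulus $\epsilon|\widehat{y^j}(\omega_0+\pi)|$. For large $\nu$ there are at least $t/(2N)$ such $j\in[r,t)$. The square function is at least $t^{-1/2}$ times the sum of the moduli of the increments, so its mean is at least $c\epsilon\sqrt t\ge c\sqrt\tau$.

By Burkholder's (1966) inequality, a martingale and its square function have comparable $L_p$ norms for $1<p<\infty$. Hence $\|Z\|_{3/2}\ge c\sqrt\tau$. Since $\|Z\|_{3/2}\le\|Z\|_1^{1/3}\|Z\|_2^{2/3}$ and $\|Z\|_2\le C\sqrt\tau$, we get $\mathbb E|Z|\ge c\sqrt\tau$. The first sum in (10) is $O(\tau)$, so (9) follows for small $\tau_0$. $\square$

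Note that $O$ fixes $\delta_0$. It multiplies coordinates by unit complex numbers and permutes them within cycles. We next show that a map satisfying (8) can preserve a compact convex set only by moving it very little, up to the rotation.

**Lemma 3.** *Let $\Gamma$ and $O$ be random linear maps of a Euclidean space, with $O$ orthogonal and $\Gamma$ satisfying (8). Let $A$ be a nonempty compact convex set with $O\Gamma A\subset A$ almost surely. Let $dz$ be normalized volume on $A$ within its affine hull. For every continuous $F$,*
$$\mathbb E\Big|\int_AF(\Gamma z)\,dz-\int_AF(O^{-1}z)\,dz\Big|\le C'\tau,$$
*where $C'$ depends only on $A$, $F$ and the constant in (8).*

*Proof.* The claim is trivial if $A$ is a point. Otherwise let $\Delta\in[0,1]$ be the relative volume of $\Gamma A$ in $O^{-1}A$. If $\Delta>0$, the integrals are averages of $F$ over these two nested sets, so they differ by at most $C(1-\Delta)$. This bound also holds if $\Delta=0$.

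Let $E=\operatorname{span}(A-A)$, with orthogonal projection $\pi_E$. The inclusion bounds $\Gamma|_E$ by a constant. Projection does not increase volume, so
$$\Delta\ge\det(\pi_E\Gamma|_E)\ge1+\operatorname{tr}\big(\pi_E(\Gamma-I)|_E\big)-C\|\Gamma-I\|^2.$$
By (8), $\mathbb E(1-\Delta)\le C\tau$. $\square$

**Proposition 1.** *There is an unbounded set $S\subset\{w\in\mathcal W:w_0=1\}$ with $\Theta S=S$, and there are linear maps $\Psi(u):\operatorname{span}S\to\mathbb R^N$, square integrable in $u$, with $W\Psi(u)w=w$, for which the following holds. For every $s$, almost every $(u_1,\dots,u_s)\in[0,1]^s$, and all $w^1,\dots,w^s\in S$, the vector $(\Psi(u_a)w^a)_{a\le s}$ is a subsequential limit of $(\Phi_{h^\nu}(u_a))_{a\le s}$.*

*Proof. Step 1: the limit law.* Let $U$ be uniform on $[0,1]$. Since $\mathbb E|\Phi_{h^\nu}(U)|^2=1$, we may assume that $(U,\Phi_{h^\nu}(U))$ converges in law to some $(U,V)$. Then $\mathbb E|V|^2\le1$, and the entries of $V$ sum to one. The two-scale equation passes to the limit:
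$$(U,V)\overset{d}=\Big(\sum_{j\le s}d_j2^{-j}+2^{-s}U,\ T_{d_1}^*\cdots T_{d_s}^*V\Big),\tag{11}$$
where the digits on the right are independent of $(U,V)$.

Let $\varrho$ be the law of $WV$, and let $S$ be its support. By (11), $\varrho=(R_0^*\varrho+R_1^*\varrho)/2$. After convolution with a standard Gaussian on $\mathcal W$, these three laws have densities of equal $L_2$ norm. Strict convexity gives $R_0^*\varrho=R_1^*\varrho=\varrho$. Hence $\Theta S=S$. By (11), $WV$ is also independent of the first $s$ digits of $U$ for every $s$, and so of $U$.

For $u$ with digits $d_j$, put
$$\Psi_s(u)=T_{d_1}^*\cdots T_{d_s}^*\,\iota\,(R_{d_1}^*\cdots R_{d_s}^*)^{-1}.$$
Then $W\Psi_s=I$. By (11), $V-\Psi_s(U)WV$ has the law of $T_{d_1}^*\cdots T_{d_s}^*(V-\iota WV)$ with independent digits. This tends to zero in $L_2$ by Lemma 1(b). The vector $WV$ is independent of $U$, and its second moment matrix is nonsingular on $\operatorname{span}S$. So $\Psi_s$, restricted to that span, converges in $L_2$ to some $\Psi$, and $V=\Psi(U)WV$.

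*Step 2: $S$ is unbounded.* Multiplication by an independent $M_t$ preserves the law of $\Phi_{h^\nu}(U)$. Thus, for a limit in Lemma 2 taken independent of $V$, the vector $O\Gamma WV=WMV$ has law $\varrho$. It follows that $O\Gamma S\subset S$ almost surely.

Suppose that $S$ is bounded, and let $A$ be its convex hull. The centroid of $A$ is fixed by $\Theta$ and has $w_0=1$, so it equals $\delta_0$. Lemma 3 with $F(w)=w_{\omega_0}$ gives $\mathbb E|\Gamma_{\omega_0,0}|\le C\tau$. This contradicts (9) as $\tau\to0$.

*Step 3: subsequential limits.* We use a standard argument from the theory of Young measures. For bounded continuous $F$, the functions $F(\Phi_{h^\nu}(u))$ converge weak-star in $L_\infty[0,1]$ to $\int F(\Psi(u)w)\,\varrho(dw)$. Testing first against product functions, we get
$$\prod_{a\le s}F_a(\Phi_{h^\nu}(u_a))\longrightarrow\prod_{a\le s}\int F_a(\Psi(u_a)w)\,\varrho(dw)$$
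weak-star in $L_\infty([0,1]^s)$. By dominated convergence, the right side vanishes almost everywhere on the set where the left side tends to zero pointwise.

Apply this to the countable family $F_a(y)=(r_a-|y-y^a|)_+$, with rational centers and radii. If each of these open balls contains the corresponding $\Psi(u_a)w^a$, with $w^a\in S$, then the right side is positive. Outside a single null set, the left side is then nonzero for infinitely many $\nu$. $\square$

**Proof of Theorem 3.** Suppose that every $\phi=\phi_{h^\nu}$ is bounded. The entries of $T_{d_1}\cdots T_{d_s}$ are coefficients in the $s$-fold two-scale equation $\phi(x)=\sum_kc_k^{(s)}\phi(2^sx-k)$. Orthonormality gives
$$|c_k^{(s)}|=\Big|2^s\int\phi(x)\phi(2^sx-k)\,dx\Big|\le\|\phi\|_\infty\|\phi\|_1.$$
So for each $\nu$ the products are bounded, and all have spectral radius at most one.

Choose one subsequence along which the limits in Lemma 2 exist for all $\tau=\tau_0/k$, $k\ge1$. Every matrix in the support of such an $M$ is a limit, along this whole subsequence, of products belonging to $h^\nu$. So are $T_0^*$ and $T_1^*$. All finite products of these matrices therefore have spectral radius at most one. They also preserve $\ker W$, and so act on $\mathcal W$.

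Let $\mathcal S$ be the closure of the resulting semigroup on $\mathcal W$. Its members have traces of modulus at most $N$. It contains $R_0^*$, $R_1^*$ and, almost surely, each $O\Gamma$. The inverse of a unitary matrix is a limit of its powers, so $\mathcal S$ also contains $I$ and $\Theta$.

For $G,G'\in\mathcal S$ we have
$$G_{\omega\omega}=\frac1q\sum_{j<q}e^{-\mathrm ij\omega}\operatorname{tr}(\Theta^jG),\qquad G_{\omega\omega'}G'_{\omega'\omega''}=\frac1q\sum_{j<q}e^{-\mathrm ij\omega'}(G\Theta^jG')_{\omega\omega''}.$$
Write $\omega\leftarrow\omega'$ if $G_{\omega\omega'}\ne0$ for some $G\in\mathcal S$. The identities show that this relation is transitive and that $|G_{\omega\omega'}G'_{\omega'\omega}|\le N$. Put $B'=\{\omega:\omega_0\leftarrow\omega\leftarrow\omega_0\}$. By transitivity the $B'\times B'$ blocks of members of $\mathcal S$ form a semigroup. By the last inequality this semigroup is bounded.

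Since $2\omega\leftarrow\omega$, the set $B'$ is a union of cycles. By (9), $\omega_0\leftarrow-\omega_0$. Also $G_{-\omega,-\omega'}=\overline{G_{\omega\omega'}}$, because $G$ preserves $\mathcal W$. Hence $B'=-B'$.

Restrict $\mathcal W$ and all matrices to the coordinates in $B'$. Let $A$ be the closed convex hull of the images of the unit ball under the semigroup. This compact set has nonempty interior and does not depend on $\tau$. It satisfies $O\Gamma A\subset A$ and $\Theta A=A$.

Invariance under $\Theta$ gives $\int_Az_\omega z_{\omega'}\,dz=0$ unless $\omega'=-\omega$. Put $\kappa_\omega=\int_A|z_\omega|^2dz>0$ and $F(z)=z_{\omega_0}^2$. Then $\int_AF(O^{-1}z)\,dz=0$, while
$$\int_AF(\Gamma z)\,dz=\sum_{\omega\in B'}\kappa_\omega\Gamma_{\omega_0,\omega}\Gamma_{\omega_0,-\omega}.$$
This sum differs from $2\kappa_{\omega_0}\Gamma_{\omega_0,-\omega_0}$ by at most $C\|\Gamma-I\|^2$. Lemma 3 and (8) now give $\mathbb E|\Gamma_{\omega_0,-\omega_0}|\le C\tau$, which contradicts (9) as $\tau\to0$. $\square$

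### 5.3 C. Proofs of Inconsistency

Take $h^\nu\in\mathcal H$ converging to a degenerate filter, and apply Proposition 1. Choose $z_v\in S$ with $|z_v|\to\infty$ and $z_v/|z_v|\to e$. Then $|e|=1$ and $e_0=0$. Put $\chi_j(u)=\Psi(u)\Theta^je$ for $0\le j<q$. These functions are square integrable, and
$$\sum_{j<q}\chi_j(u)=0,\qquad W\chi_0(u)=e.\tag{12}$$

For $y\in\mathbb R^N$, let $[y]_x$ be the sequence with entry $y_l$ in position $k(x)-l$ and zeros elsewhere. With $\sigma_i=2Y_i-1$ and $u_i=u(X_i)$,
$$\hat\alpha_h(x)=\frac{2^J}n\big\langle b^h,[\Phi_h(u(x))]_x\big\rangle,\qquad b^h=\sum_i\sigma_i[\Phi_h(u_i)]_{X_i}.$$
The same formula gives $\tilde\alpha_h$, with a sequence $\tilde b^h$ in place of $b^h$. Thresholding changes each wavelet coefficient by at most $\lambda$, and the number of nonzero coefficients is bounded independently of $h$. So $|\tilde b^h-b^h|\le\beta$ for some finite $\beta$ that does not depend on $h$.

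Let $I\subset\{1,\dots,n\}$. Call a validation point $x$ *linked* to $I$ if it shares a cell with some $X_i$, $i\in I$, for which $\langle\chi_0(u_i),\chi_0(u(x))\rangle\ne0$.

**Lemma 4.** *If $X$ has a density, the following holds almost surely. Choose any $I$ and any indices $j_i\in\{0,\dots,q-1\}$ for $i\notin I$, and put*
$$b=\sum_{i\notin I}\sigma_i[\chi_{j_i}(u_i)]_{X_i}.$$
*Prescribe any labels at the points linked to $I$, and any $\varepsilon>0$. Then there is $h=h^\nu$ such that $\tilde g_h$ takes these labels and a positive multiple of $\tilde b^h$ is within $\varepsilon$ of $b$.*

*Proof.* The $n+m$ numbers $u(X_i)$, $u(X_j')$ have a joint density, so Proposition 1 applies to them. Assign $w^i=\Theta^{j_i}z_v$ for $i\notin I$, and $w^i=z_{v_i}$ for $i\in I$. Put
$$b'=\sum_i\sigma_i[\Psi(u_i)w^i]_{X_i},\qquad a=q(\beta+1)\max_{x,j}|\chi_j(u(x))|,$$
where $x$ ranges over the validation points.

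If $x$ is linked through $X_i$, then $\ell_x=\langle b',[\chi_0(u(x))]_x\rangle$ depends on $v_i$ only through the additive term $\sigma_i\langle\Psi(u_i)z_{v_i},\chi_0(u(x))\rangle$. The modulus of this term tends to infinity with $v_i$. So there is a set of $m+1$ indices on which, for every such pair $(x,i)$, its values are more than $2a$ apart.

Draw the $v_i$ independently and uniformly from this set. For each linked $x$, the event $|\ell_x|\le a$ has probability at most $1/(m+1)$. Thus, for every $v$, some choice gives $|\ell_x|>a$ at all linked points. The index set does not depend on $v$, so $b'/|z_v|\to b$. Fix $v$ with
$$\big|b'/|z_v|-b\big|+(\beta+1)/|z_v|<\varepsilon.$$

By (12), for each linked $x$ there is $j$ such that $y=\chi_j(u(x))$ satisfies
$$\pm\langle b',[y]_x\rangle>(\beta+1)|y|,\tag{13}$$
with the sign of the prescribed label. This condition on $y$ is open and invariant under positive scaling. It therefore holds for $y=\Psi(u(x))\Theta^jz_{v'}$ when $v'$ is large.

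Proposition 1 now supplies $h=h^\nu$ such that $|b^h-b'|<1$ and (13) holds with $y=\Phi_h(u(x))$ at every linked point. Since $|\tilde b^h-b'|\le\beta+1$, both assertions follow. $\square$

**Proof of Theorem 4.** Here $N=3$ and $B=\{0,\pm2\pi/3\}$, so $W$ is invertible. By (12), $\chi_0=W^{-1}e$ is a nonzero constant. Apply Lemma 4 with $I=\{1,\dots,n\}$. $\square$

**Proof of Theorem 2.** Let $I=\{1,\dots,\lfloor n/2\rfloor\}$ and $n'=n-|I|$. The first half of the training sample will serve to fit the validation points, and the second half to imitate $g$.

Let $\Delta_n$ be the infimum of $\mu\{\tilde g_{h^\nu}\ne g\}$ over those $\nu$ for which every point linked to $I$ is classified correctly. By Lemma 4, such $\nu$ exist almost surely. Let $\hat h_n$ be the first of these filters that comes within $1/n$ of the infimum. This choice is measurable.

*Step 1: $\mathbb E\Delta_n\to0$.* Put $F=(2g-1)f$, and let $F_k,f_k$ be the cell averages. Put $s_k=F_k/f_k\in[-1,1]$, with $0/0=0$. By (12), the vector $p=\int_0^1\chi_0$ is nonzero.

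Fix an integer $D>2N$, and call $k$ *good* if $(k\bmod D)\le D-N$. Shifts of $p$ are linearly independent. So in each block of $D$ consecutive indices starting at a multiple of $D$, we can solve
$$\sum_{l<N}p_lt_{k+l}=\delta s_k\qquad(k\text{ good}).$$
If $\delta=\delta(D,p)>0$ is small enough, we can do so with all $|t_k|\le1/q$.

Given the data, draw the $j_i$, $i\notin I$, independently, with
$$P(j_i=j)=\frac{1-\sigma_it_{k(X_i)}}q+\sigma_it_{k(X_i)}\mathbf 1(j=0).$$
By (12), the conditional mean of $\sigma_i\chi_{j_i}(u_i)$ is $t_{k(X_i)}\chi_0(u_i)$, whatever the label. Let $b^*=2^Jb/(\delta n')$, with $b$ as in Lemma 4. Then
$$\mathbb Eb_k^*=\frac1\delta\sum_{l<N}t_{k+l}\int_0^1(\chi_0(u))_l\,f\big(2^{-J}(k+l+u)\big)\,du.$$
For good $k$, replacing $f$ in this expression by $f_k$ gives exactly $F_k$. The summands of $b$ are independent and identically distributed. Bounding the bias by the Cauchy–Schwarz inequality and adding the variance, we obtain
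$$2^{-J}\sum_{k\text{ good}}\mathbb E(b_k^*-F_k)^2\le C_D\Big(\sum_{l<N}\|f(\cdot+l2^{-J})-f_{(J)}\|_2^2+\frac{2^J}n\Big)\to0.\tag{14}$$

Lemma 4 provides a filter $h$ that is correct at all linked points, and a positive multiple $b^{**}$ of $\tilde b^h$ with $|b^{**}-b^*|\le1$. The function $a_n=\sum_kb_k^{**}\phi_h(2^J\cdot-k)$ is a positive multiple of $\tilde\alpha_h$.

Let $G_n$ be the union of the cells $k$ for which $k,k-1,\dots,k-N+1$ are all good. Only good coefficients contribute on $G_n$. By orthonormality and (6),
$$\|a_n-F\|_{L_2(G_n)}\le\Big(2^{-J}\sum_{k\text{ good}}(b_k^*-F_k)^2\Big)^{1/2}+2^{-J/2}+o(1),$$
where the last term is nonrandom. Wherever $\tilde g_h\ne g$, we have $|a_n-F|\ge f$. Hence
$$\Delta_n\le C\|a_n-F\|_{L_2(G_n)}+\mu(G_n^c).$$
By (A), $\limsup\mu(G_n^c)\le CN/D$, with $C$ independent of $D$. Together with (14), this gives $\limsup\mathbb E\Delta_n\le CN/D$. Now let $D\to\infty$.

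*Step 2: few points are unlinked.* Let $E$ be the smallest subspace containing almost every $\chi_0(u)$. The Lebesgue measure of $\{u:\langle\chi_0(u),y\rangle\ne0\}$ is a positive, lower semicontinuous function of $y$ on the unit sphere of $E$. It is therefore at least some $\gamma>0$.

Call a cell *full* if the vectors $\chi_0(u_i)$, with $i\in I$ and $X_i$ in the cell, span $E$. Since $\chi_0\ne0$ almost everywhere, almost surely every validation point in a full cell is linked.

Fix $f_0>0$, and consider a cell in which $f\ge f_0$ outside a fraction $\gamma/2$ of its length. While the span is a proper subspace of $E$, each new observation enlarges it with conditional probability at least $\gamma f_02^{-J-1}$. Splitting $I$ into $N$ groups, we find for large $n$ that
$$P(\text{the cell is not full})\le N\exp(-cf_0n2^{-J})\to0.\tag{15}$$
By Lebesgue's density theorem, the total $\mu$-measure of the other cells has upper limit at most $\mu\{f<f_0\}$. This tends to zero with $f_0$. So the expected fraction of unlinked validation points tends to zero, and $\mathbb E\hat L_m(\tilde g_{\hat h_n})\to0$.

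Under the additional assumptions of the theorem, (15) holds for all $2^J$ cells in $[0,1]$ with the same $f_0$. Since $J2^J/n\to0$, a union bound shows that all these cells are full with probability tending to one. On that event, almost surely every validation point is linked, and $\hat L_m(\tilde g_{\hat h_n})=0$. $\square$

## References

[1] Alberti, G. S., De Vito, E., Helin, T., Lassas, M., Ratti, L., and Santacesaria, M. (2024). Learning sparsity-promoting regularizers for linear inverse problems, arXiv:2412.16031.

[2] Bratteli, O. and Jorgensen, P. (2002). *Wavelets through a Looking Glass.* Birkhäuser, Boston.

[3] Burkholder, D. L. (1966). Martingale transforms, *Ann. Math. Statist.*, **37**, 1494–1504.

[4] Chang, W., Kim, S.-H., and Vidakovic, B. (2003). Wavelet-based estimation of a discriminant function, *Appl. Stoch. Models Bus. Ind.*, **19**, 185–198.

[5] Colella, D. and Heil, C. (1992). The characterization of continuous, four-coefficient scaling functions and wavelets, *IEEE Trans. Inform. Theory*, **38**, 876–881.

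[6] Conze, J.-P. and Raugi, A. (1990). Fonctions harmoniques pour un opérateur de transition et applications, *Bull. Soc. Math. France*, **118**, 273–310.

[7] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[8] Daubechies, I. and Lagarias, J. (1992). Two-scale difference equations II. Local regularity, infinite products of matrices and fractals, *SIAM J. Math. Anal.*, **23**, 1031–1079.

[9] Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[10] Giné, E. and Nickl, R. (2009). Uniform limit theorems for wavelet density estimators, *Ann. Probab.*, **37**, 1605–1646.

[11] Ha, W., Singh, C., Lanusse, F., Upadhyayula, S., and Yu, B. (2021). Adaptive wavelet distillation from neural networks through interpretations, arXiv:2107.09145.

[12] Jorgensen, P. (1999). A geometric approach to the cascade approximation operator for wavelets, arXiv:math/9912132.

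[13] Talagrand, M. (1987). The Glivenko–Cantelli problem, *Ann. Probab.*, **15**, 837–870.
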